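# The Exact Convergence Region of Value Mapping with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Value mapping learns a transformed value function $f(Q)$, with one learning rate in the regular space and another in the mapped space. It was designed to help function approximators, yet its convergence theory is tabular. We determine exactly when it converges with linear features. For each regular-space learning rate $\beta\in(0,1)$, one explicit inequality on the slopes of $f$ separates two behaviors. If it holds, on-policy learning converges almost surely to a unique limit for all features and all discount factors. If it fails, learning never settles on a certain deterministic cycle with four features. The mapping $x^p$ is convergent exactly when $\log(1-\beta/2)/\log(1-\beta)\le p\le 1$, and the mappings of LogDQN and LogLinDQN are convergent for no $\beta\in(0,1)$. The mappings that work for every $\beta$ are those with $1/(f')^2$ concave. For these we also prove convergence as $\beta$ decays, and a finite-time bound that involves no mixing time, dimension, or slope ratio. The convergence results do not require the features to represent the value function.

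## 1 Introduction

A reinforcement learning (RL) agent often has to represent values of very different sizes with one set of weights. Errors made on the large values then drown the small ones. A common remedy is to let the approximator predict a transformed value. Pohlen et al. (2018) used a signed square root, van Seijen et al. (2019) a logarithm, and Hafner et al. (2023) a signed logarithm. Averaging transformed targets is biased, so van Seijen et al. added a second learning rate, $\beta_{reg}$, which averages in the regular space first. Fatemi & Tavakoli (2022) extended this construction to a wide class of mappings and combined it with reward decomposition. They asked what a mapping must satisfy for the guarantees of the underlying algorithm to survive.

Both of these analyses concern lookup tables, as does the contraction result of Pohlen et al. However, the difficulty that motivated the logarithmic mapping does not occur with a table (van Seijen et al., 2019). The guarantee that one most needs to preserve is therefore that of Tsitsiklis & Van Roy (1997): on-policy temporal-difference (TD) learning converges with arbitrary linear features, and its error is within a fixed factor of the best possible.

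A model that is linear in the mapped space is nonlinear in the regular space, and nonlinear TD can diverge. The known positive results need further structure, such as reversible or nearly reversible dynamics (Ollivier, 2018; Brandfonbrener & Bruna, 2020) or very wide networks (Cai et al., 2019; Settai et al., 2026). Pan et al. (2025) study TD with a link function, but they add rewards in the transformed space, which changes the quantity being learned. Closest to our approach, Ayoub et al. (2024) show that the Bellman operator contracts the Hellinger distance, and use this to analyze batch learning with a function class closed under Bellman backups. To our knowledge, no non-affine mapping has been shown to converge for all features, chains, and discount factors.

This paper settles the question for on-policy learning. We give a necessary and sufficient condition on the pair $(f,\beta_{reg})$. It shows that a small bias, which calls for a small $\beta_{reg}$, limits how strongly values can be compressed, and that the limit is the square root. It also shows that a single channel cannot safely magnify small values of both signs, whereas two channels can. We then prove approximation and finite-time guarantees, and classify the mappings in current use.

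## 2 Value Mapping with Features

Fix a policy $\pi$ in a finite Markov decision process (MDP) with discount factor $\gamma\in(0,1)$. Write $x_t=(s_t,a_t)$, let $r_t$ be the reward, and let $Q_\pi$ be the state-action value function. The pairs $x_t$ form a Markov chain with transition matrix $P$. Values lie in an interval $\mathcal D=[c_1,c_2]$.

**Assumption 1.** The mapping $f$ is continuous on $\mathcal D$ and has a continuous, positive derivative on $(c_1,c_2)$. Every reward satisfies $r/(1-\gamma)\in\mathcal D$.

**Assumption 2.** The chain is irreducible, with stationary distribution $\mu$. The feature vectors $\phi(x)$ span $\mathbb R^n$.

Decreasing mappings are covered by negating $f$ and the weights. Thus every mapping allowed by Fatemi & Tavakoli (2022) is included, as are mappings with unbounded slope, such as $\sqrt x$. We write $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu)$, and set $\psi:=1/f'$.

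### 2.1 Base Algorithm

The mapped estimate is $\widetilde Q_\theta(x):=\theta^\top\phi(x)$. It may leave $f(\mathcal D)$, so we let $g(z)$ denote $f^{-1}$ applied to the point of $f(\mathcal D)$ nearest to $z$. With $\widetilde Q_t:=\widetilde Q_{\theta_t}$, the on-policy form of the update of Fatemi & Tavakoli (2022) is

$$
\begin{aligned}
Q_t(x)&:=g\big(\widetilde Q_t(x)\big),\\
U_t&:=r_t+\gamma Q_t(x_{t+1}),\\
\hat U_t&:=Q_t(x_t)+\beta_{reg,t}\big(U_t-Q_t(x_t)\big),\\
\theta_{t+1}&:=\theta_t+\beta_{f,t}\big(f(\hat U_t)-\widetilde Q_t(x_t)\big)\phi(x_t).
\end{aligned}\tag{1}
$$

The initial weights and the learning rates are deterministic, with $\beta_{f,t}>0$ and $\beta_{reg,t}\in(0,1]$. Assumption 1 keeps $U_t$ and $\hat U_t$ in $\mathcal D$. When $f$ is the identity and clipping is inactive, Equation 1 is linear TD(0).

### 2.2 Admissible Mappings

For $\beta\in(0,1)$, we call $f$ **$\beta$-admissible** if, for all $v,w\in(c_1,c_2)$,

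$$
2(1-\beta)\,\frac{f'(u)}{f'(v)}+\beta\left(\frac{f'(u)}{f'(w)}\right)^2\le 2-\beta,
\qquad u:=(1-\beta)v+\beta w. \tag{2}
$$

Here $v$, $w$, and $u$ play the roles of $Q_t(x_t)$, $U_t$, and $\hat U_t$. We call $f$ **fully admissible** if $\psi^2$ is concave. The following facts are proved in Appendix C.

**Proposition 1.**

1. If $f$ is $\beta$-admissible, then $\psi^{2-\beta}$ is concave.
2. A fully admissible mapping is $\beta$-admissible for every $\beta\in(0,1)$. Any other mapping fails to be $\beta$-admissible for all sufficiently small $\beta$.
3. On $\mathcal D=[0,M]$, the mapping $x^p$ with $p>0$ is $\beta$-admissible if and only if
$$
p^*(\beta):=\frac{\log(1-\beta/2)}{\log(1-\beta)}\le p\le 1 .
$$

For example, $p^*(0.9)\approx0.26$ and $p^*(0.1)\approx0.487$. The threshold tends to $0$ as $\beta\to1$ and to $1/2$ as $\beta\to0$.

## 3 Reward Decomposition

A linear decomposition writes the reward as $r=\sum_{j=1}^L\lambda_jr^{(j)}$ and learns one estimate per channel. Russell & Zimdars (2003) and van Seijen et al. (2017) used it to exploit separate sources of reward. Log Q-Learning separates positive from negative rewards because the logarithm needs a positive argument. Signed mappings appear to make that separation unnecessary.

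Admissibility gives a different reason to keep it. If $f$ is $\beta$-admissible, Proposition 1 implies that $\psi$ is concave, so $f'=1/\psi$ is convex. On a domain with $\pm y$ in its interior,

$$
f'(0)\le\tfrac12\big(f'(-y)+f'(y)\big). \tag{3}
$$

An admissible mapping can thus be steep near an end of its domain, but its slope cannot peak in the middle. Decomposition moves zero to an endpoint. Take

$$
r^{(1)}=\max(r,0),\qquad r^{(2)}=\max(-r,0),\qquad \lambda_1=1,\qquad\lambda_2=-1. \tag{4}
$$

Each channel now has a domain of the form $[0,M]$, where the square root is fully admissible. Small values of both signs are magnified.

## 4 Orchestration of Value Mappings under Function Approximation

### 4.1 Algorithm

> **Algorithm 1: On-policy orchestration with linear features.**
>
> **Input:** weights $\theta^{(j)}_t$ for $j=1,\dots,L$, and a transition $(x_t,r_t,x_{t+1})$.
>
> 1. Compute the channel rewards $r_t^{(j)}$.
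> 2. For each $j$, apply Equation 1 with mapping $f_j$, features $\phi_j$, and reward $r^{(j)}_t$.
>
> **Output:** the new weights and the estimate $Q_{t+1}=\sum_j\lambda_jQ^{(j)}_{t+1}$.

All channels bootstrap from the action drawn from $\pi$, so their weights do not interact. Moreover, $Q_\pi=\sum_j\lambda_jQ_\pi^{(j)}$, where $Q_\pi^{(j)}$ is the value of $\pi$ under $r^{(j)}$. We therefore state the results for one channel. Convergence of all channels gives convergence of the composed estimate.

### 4.2 Convergence

Our main result treats a constant $\beta_{reg}$, which is the choice made in practice.

**Theorem 1.** *Let $f$ satisfy Assumption 1, and let $\beta_{reg,t}=\beta\in(0,1)$ for all $t$. Let $\beta_{f,t}$ be nonincreasing, with $\sum_t\beta_{f,t}=\infty$ and $\sum_t\beta_{f,t}^2<\infty$.*

*(a) Suppose $f$ is $\beta$-admissible. On every problem satisfying Assumptions 1 and 2, $\theta_t$ converges with probability one to a deterministic limit $\theta_\infty$, which depends on neither $\theta_0$ nor $(\beta_{f,t})$. If $\widetilde Q^\odot$ denotes the limit obtained with a lookup table, then*

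$$
\big\|\widetilde Q_{\theta_\infty}-\widetilde Q^\odot\big\|_\mu\le\frac{4}{\beta(1-\bar\gamma)}\min_\theta\big\|\widetilde Q_\theta-\widetilde Q^\odot\big\|_\mu,
\qquad \bar\gamma:=\gamma^{(2-2\beta)/(2-\beta)} .
$$

*(b) Suppose $f$ is not $\beta$-admissible. Then there is a problem satisfying Assumptions 1 and 2, with one action, deterministic transitions and rewards, and four features, that has the following property. For every $\theta_0$ in a nonempty open set, and every such schedule with $\beta_{f,0}$ small enough, $\theta_t$ does not converge.*

The proof is in Appendix A. Part (a) uses Equation 2 to bound the effect of each transition by terms that cancel under the stationary distribution. Part (b) turns a single violation of Equation 2 into a region of weights that the iterates cannot leave and that contains no equilibrium. This failure involves neither noise nor off-policy data.

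With a constant $\beta_{reg}$, the tabular limit $\widetilde Q^\odot$ generally differs from $f(Q_\pi)$. Theorem 1 of Fatemi & Tavakoli (2022) needs qualification on this point: its conditions permit $\beta_{reg,t}=1$, which gives the naive update that the same paper shows to be biased. We do not use that theorem. To remove the bias we let $\beta_{reg}$ decay, as van Seijen et al. (2019) did.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $f$ be fully admissible, and let $\|\phi(x)\|\le1$. Put $\alpha_t:=\beta_{f,t}\beta_{reg,t}$ and suppose that:*

1. *$\beta_{f,t}\le1/4$, $\alpha_t$ is nonincreasing, $\sum_t\alpha_t=\infty$, and $\sum_t\alpha_t\beta_{reg,t}<\infty$;*
2. *the set $\Theta:=\{\theta:\widetilde Q_\theta(x)\in f(\mathcal D)\text{ for all }x\}$ is nonempty;*
3. *$0<\delta_1\le f'\le\delta_2<\infty$.*

*Then $\theta_t$ converges with probability one to a deterministic $\theta_\infty\in\Theta$ that does not depend on $\theta_0$, and*

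$$
\big\|\widetilde Q_{\theta_\infty}-f(Q_\pi)\big\|_\mu\le\frac{4\,\delta_2/\delta_1}{1-\gamma}\,\min_{\theta\in\Theta}\big\|\widetilde Q_\theta-f(Q_\pi)\big\|_\mu .
$$

*If $f(Q_\pi)=\widetilde Q_\theta$ for some $\theta$, then $Q_t\to Q_\pi$ with probability one even without condition 3.*

Condition 1 holds for $\beta_{f,t}=1/4$ and $\beta_{reg,t}=1/(t+1)$. Condition 2 holds whenever $0\in f(\mathcal D)$. The iterates are never projected onto $\Theta$.

The last theorem is quantitative, and it dispenses with Assumption 2 and with all slope bounds.

**Theorem 3.** *Let Assumption 1 hold and let $f$ be fully admissible. Let $(x_t)$ be any Markov chain on a measurable space, with features of norm at most one in a Hilbert space. Take $\beta_{f,t}=1/4$ and $\beta_{reg,t}=\beta\le1-\gamma$. Then, for every $\theta$ and $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\big(f(Q_t(x_t))-f(Q_\pi(x_t))\big)^2\Big]
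\le\frac{4}{1-\gamma}\left(\frac{2\|\theta-\theta_0\|^2}{\beta T}+\frac{4\varepsilon^2}{\beta}+\beta F^2\right), \tag{5}
$$

*where $F:=f(c_2)-f(c_1)$ and $\varepsilon^2:=\frac1T\sum_{t=0}^{T}\mathbb E\big[(\widetilde Q_\theta(x_t)-f(Q_\pi(x_t)))^2\big]$.*

Suppose $\varepsilon=0$ for some $\theta$ with $\|\theta-\theta_0\|\le R$. Once $T$ is large enough to allow $\beta=R/(F\sqrt T)$, the bound becomes $12RF/((1-\gamma)\sqrt T)$. This is the dependence on $T$ and $\gamma$ that Bhandari et al. (2018) obtain for unmapped TD from independent samples; see Lee & Orabona (2025) for unmapped TD under Markov sampling. Theorems 2 and 3 are proved in Appendix B.

### 4.3 Remarks

#### Slope of Mappings

Fatemi & Tavakoli (2022) propose the ratio $\delta_2/\delta_1$ as a guide to choosing a mapping. It enters the approximation factor in Theorem 2, but it does not decide whether a mapping converges on all problems. The mapping $\sqrt x$ has an infinite ratio and is fully admissible. The mapping $\log(x+d)$ has a ratio near one for large $d$ and is never admissible.

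There is nevertheless a ceiling on magnification. On $[0,M]$, concavity of $\psi^{2-\beta}$ gives

$$
f'(v)/f'(w)\le(w/v)^{1/(2-\beta)}\qquad\text{for }0<v<w<M .
$$

As $\beta\to0$ the exponent tends to $1/2$, which the square root attains.

#### The Uncorrected Update

Let $\beta_{reg}=1$, and suppose $\psi$ is concave and bounded away from zero. This covers the mappings of LogDQN and LogLinDQN. Since $\psi(r+\gamma y)\ge\gamma\psi(y)+(1-\gamma)\inf\psi$, the quantity $\sup_{r,y}\big(\gamma\psi(y)/\psi(r+\gamma y)\big)^2$ is below one. With this number as $\bar\gamma$, Lemma 2 of Appendix A holds with $m_1=0$, and the conclusion of Theorem 1(a) follows. These mappings therefore converge without the bias correction, and lose the guarantee when any amount of it is applied.

#### Small Values

Take $f(x)=\sqrt x$ on $[0,1]$. Let $\mathcal E$ be the right side of Equation 5, and let $\bar Q$ be the time average of $\mathbb E\,Q_\pi(x_t)$. With $e=\sqrt{Q_t}-\sqrt{Q_\pi}$, we have $|Q_t-Q_\pi|\le e^2+2|e|\sqrt{Q_\pi}$. The mean absolute error is thus at most $\mathcal E+2\sqrt{\bar Q\,\mathcal E}$, which shrinks with the size of the values. Ayoub et al. (2024) obtain bounds of this form for batch learning. Here one arises from an incremental update, with no closure under Bellman backups.

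#### Greedy Bootstrapping

The problem in Theorem 1(b) has one action, so it is also a counterexample for the Q-Learning form of the update. Conversely, consider one channel with a fixed behavior policy and the target $U_t=r_t+\gamma\max_{a'}Q_t(s_{t+1},a')$. The convergence assertion of Theorem 1(a) remains true if

$$
\bar\gamma\,\mathbb E_\mu\Big[\max_{a'}\widetilde Q_\theta(s_{t+1},a')^2\Big]<\|\widetilde Q_\theta\|_\mu^2\qquad\text{for all }\theta\ne0,
$$

a condition of the type introduced by Melo et al. (2008). In the proof, $e'$ becomes a difference of two maxima, and $e'^2$ is bounded by the largest squared difference over actions. The displayed condition then takes the place of stationarity.

## 5 Worked Instances

The table applies Theorem 1 to several mappings. The last column lists the $\beta\in(0,1)$ for which convergence holds on all problems.

| Mapping | Relevant property | Convergent for |
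|---|---|---|
| $\sqrt{x+d}$ on $[0,M]$, $d\ge0$ | $\psi^2=4(x+d)$ | every $\beta$ |
| $\sqrt{x+1}-1+\epsilon x$ on $[0,M]$, $\epsilon\ge0$ | $(\psi^2)'=4(1+2\epsilon\sqrt{x+1})^{-3}$ | every $\beta$ |
| $\arcsin\sqrt x$ on $[0,1]$ | $\psi^2=4x(1-x)$ | every $\beta$ |
| $x^p$ on $[0,M]$, $0<p<1/2$ | Proposition 1 | $p^*(\beta)\le p$ |
| $c\log(x+d)$ and LogLin | $\psi^{2-\beta}$ strictly convex near $0$ | no $\beta$ |
| Signed square root and signed logarithm on $[-M,M]$ | Equation 3 fails | no $\beta$ |

The construction in Theorem 1(b) uses a discount factor close to one. Without an upper clip, the logarithm can fail at every discount factor. Take $f(x)=\log(1+x)$ on $[0,\infty)$ and two alternating states with zero rewards and scalar features $1$ and $2$. The weight $\theta=0$ represents the true values.

For $\theta>0$, the mapped TD error is at least $\theta+\log(\beta\gamma)$ in the first state and at least $\log(1-\beta)$ in the second. Start in the first state and use a schedule as in Theorem 1. For even $t$ with $\theta_t>\theta_c$,

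$$
\theta_{t+2}\ge\theta_t+\beta_{f,t}(\theta_t-\theta_c),\qquad \theta_c:=-\log\big(\beta\gamma(1-\beta)^2\big).
$$

Hence $\theta_t\to\infty$ whenever $\theta_0>\theta_c$. The regular-space step caps the downward corrections but leaves the upward ones unbounded.

The aim of LogLin, to magnify values near zero while staying linear for large returns, can be met within the convergent class. For $c>0$ and $d\in(0,1)$, let

$$
f(x):=\begin{cases}2c\,(\sqrt{x+d}-1)&\text{if }x\le1-d,\\ c\,(x+d-1)&\text{if }x>1-d.\end{cases}
$$

Then $\psi^2=\min(x+d,1)/c^2$ is concave. On the two channels of Equation 4, with $M\ge1-d$, this mapping meets the requirements of Theorems 1(a), 2, and 3.

## 6 Conclusion

We have characterized the mappings and regular-space learning rates in $(0,1)$ for which on-policy value mapping converges with arbitrary linear features. The guarantee of linear TD extends to a nonlinear family that includes the square root and excludes the logarithm. Reward decomposition lets this family magnify small values of both signs. The results are worst-case statements, and we report no experiments. They do not cover trained hidden layers or greedy control with several channels.

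## A Proof of Theorem 1

Throughout the appendices, $\eta_t:=\beta_{f,t}$ and $\beta_t:=\beta_{reg,t}$. The symbol $\mathbb E_t$ denotes expectation given $x_0,r_0,\dots,x_t$, and $C$ denotes constants that do not depend on $t$. Define the mapped target and the mapped TD error by

$$
Y_\beta(z,r,z'):=f\big((1-\beta)g(z)+\beta(r+\gamma g(z'))\big),\qquad \xi_\beta(z,r,z'):=Y_\beta(z,r,z')-z .
$$

The update reads $\theta_{t+1}=\theta_t+\eta_t\xi_t\phi(x_t)$, where $\xi_t:=\xi_{\beta_t}(\widetilde Q_t(x_t),r_t,\widetilde Q_t(x_{t+1}))$.

We use the following result of Robbins & Siegmund (1971). Suppose $V_t,N_t\ge0$ are adapted and $\mathbb E_tV_{t+1}\le(1+\epsilon_t)V_t-N_t$, with $\epsilon_t\ge0$ summable. Then almost surely $V_t$ has a finite limit and $\sum_tN_t<\infty$. Our first lemma adapts it to Markov noise by the standard Poisson equation method (Benveniste et al., 1990).

**Lemma 1.** *Let the chain be finite and irreducible. Let $\alpha_t>0$ be nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Suppose $q(0,x)=0$ and, for some $c>0$,*

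$$
|q(u,x)-q(u',x)|\le C(1+\|u\|+\|u'\|)\|u-u'\|,\qquad \bar q(u):=\sum_x\mu(x)q(u,x)\le-c\|u\|^2 .
$$

*Let $u_t$ be adapted and square integrable. Suppose that, for a deterministic summable sequence $\epsilon_t\ge0$,*

$$
\mathbb E_t\|u_{t+1}\|^2\le\|u_t\|^2+\alpha_tq(u_t,x_t)+\epsilon_t(1+\|u_t\|^2)-\tfrac12\mathbb E_t\|u_{t+1}-u_t\|^2. \tag{6}
$$

*Then $u_t\to0$ almost surely.*

*Proof.* By irreducibility, $I-P+\mathbf 1\mu^\top$ is invertible. Put $p(u,\cdot):=(I-P+\mathbf 1\mu^\top)^{-1}q(u,\cdot)$. Then $p-Pp=q-\bar q$. Also $p$ inherits the Lipschitz bound of $q$, and $|p(u,x)|\le C(1+\|u\|^2)$.

Write $D_t:=\|u_{t+1}-u_t\|$. For all large $t$,

$$
\alpha_{t+1}\big|p(u_{t+1},x_{t+1})-p(u_t,x_{t+1})\big|\le C\alpha_t(1+\|u_t\|+D_t)D_t\le\tfrac12D_t^2+C\alpha_t^2(1+\|u_t\|^2).
$$

Let $V_t:=1+\|u_t\|^2+\alpha_tp(u_t,x_t)$. Combining the last display with Equation 6 and $q+Pp=p+\bar q$ gives

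$$
\mathbb E_tV_{t+1}\le V_t-c\alpha_t\|u_t\|^2+C(\epsilon_t+\alpha_t^2+\alpha_t-\alpha_{t+1})(1+\|u_t\|^2).
$$

For large $t$ we have $V_t\ge\frac12(1+\|u_t\|^2)$, so the Robbins–Siegmund theorem applies. Thus $V_t$ converges and $\sum\alpha_t\|u_t\|^2<\infty$. It follows that $u_t$ is bounded and that $\|u_t\|^2$ converges. The limit is zero because $\sum\alpha_t=\infty$. ∎

The next lemma contains the use of admissibility. Its proof closes this appendix.

**Lemma 2.** *Let $f$ be $\beta$-admissible and $r/(1-\gamma)\in\mathcal D$. For real $z,z',\bar z,\bar z'$, put $e=z-\bar z$, $e'=z'-\bar z'$, and $\Delta=\xi_\beta(z,r,z')-\xi_\beta(\bar z,r,\bar z')$. Then*

$$
2e\Delta\le\beta(\bar\gamma e'^2-e^2),\qquad|\Delta|\le|e|+|e'| .
$$

### Proof of Part (a)

For a function $z$ on state-action pairs, let $(\mathcal Hz)(x):=\mathbb E[\xi_\beta(z(x_t),r_t,z(x_{t+1}))\mid x_t=x]$. If $x_t$ has law $\mu$, so does $x_{t+1}$. Lemma 2 therefore gives

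$$
\langle z-\bar z,\mathcal Hz-\mathcal H\bar z\rangle_\mu\le-\tfrac12\beta(1-\bar\gamma)\|z-\bar z\|_\mu^2,\qquad
\|\mathcal Hz-\mathcal H\bar z\|_\mu\le2\|z-\bar z\|_\mu. \tag{7}
$$

Let $h(\theta):=\sum_x\mu(x)(\mathcal H\widetilde Q_\theta)(x)\phi(x)$. Since the features span $\mathbb R^n$, Equation 7 shows that $\theta\mapsto\theta+sh(\theta)$ is a Euclidean contraction for small $s>0$. Hence $h$ has a unique zero $\theta_\infty$.

Put $u_t=\theta_t-\theta_\infty$, $e_t=u_t^\top\phi(x_t)$, and $e'_t=u_t^\top\phi(x_{t+1})$. Let $\xi_t^\infty$ be the mapped TD error of transition $t$ under the weights $\theta_\infty$. By Lemma 2,

$$
\|u_{t+1}\|^2\le\|u_t\|^2+\eta_t\big[\beta(\bar\gamma e_t'^2-e_t^2)+2e_t\xi_t^\infty\big]+\|u_{t+1}-u_t\|^2 .
$$

The last term is at most $C\eta_t^2(1+\|u_t\|^2)$. The conditional expectation of the bracket has the form $q(u_t,x_t)$, where $q$ is a quadratic polynomial in $u$ that vanishes at zero. Since $h(\theta_\infty)=0$, we have $\bar q(u)=-\beta(1-\bar\gamma)\|\widetilde Q_u\|_\mu^2$. Lemma 1, with $\alpha_t=\eta_t$, gives $\theta_t\to\theta_\infty$.

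With indicator features, the same argument gives $\mathcal H\widetilde Q^\odot=0$. Write $z_\infty=\widetilde Q_{\theta_\infty}$. The function $\mathcal Hz_\infty$ is orthogonal to every $\widetilde Q_\theta$. By Equation 7, for every $\theta$,

$$
\begin{aligned}
\tfrac12\beta(1-\bar\gamma)\|z_\infty-\widetilde Q^\odot\|_\mu^2
&\le\langle\widetilde Q^\odot-z_\infty,\mathcal Hz_\infty\rangle_\mu
=\langle\widetilde Q^\odot-\widetilde Q_\theta,\mathcal Hz_\infty\rangle_\mu\\
&\le2\|\widetilde Q^\odot-\widetilde Q_\theta\|_\mu\,\|z_\infty-\widetilde Q^\odot\|_\mu .
\end{aligned}
$$

This is the stated bound. ∎

### Proof of Part (b)

Let Equation 2 fail at $(v,w)$, so that $v\neq w$. With $X=f'(u)/f'(v)$ and $Z=f'(u)/f'(w)$,

$$
2(1-\beta)X+\beta Z^2>2-\beta. \tag{8}
$$

We build one deterministic cycle of distinct states. Each state has a label $(\ell,\varphi)$, consisting of a level $\ell\in\{v,w\}$ and a vector $\varphi\in\mathbb R^2$. Its reward is $(1-\gamma)\ell$, and its feature vector is $(\varphi,\mathbf 1[\ell=v],\mathbf 1[\ell=w])$. Write the weights as $\theta=(\omega,\theta^v,\theta^w)$ with $\omega\in\mathbb R^2$. Let $h(\theta)=(h^\omega,h^v,h^w)$ be the sum of $\xi_\beta\,\phi$ over one round of the cycle at fixed weights.

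The cycle is a concatenation of blocks, each beginning and ending with $\varphi=0$. Transitions between blocks thus contribute nothing to $h^\omega$. In Steps 1 and 2 we evaluate the formulas at $\gamma=1$, $\theta^v=f(v)$, and $\theta^w=f(w)$. At $\omega=0$, a transition within a level then has $\xi_\beta=0$, and the partial derivatives of $Y_\beta$ in $(z,z')$ are $(1-\beta,\beta)$. For a transition from level $v$ to level $w$ they are $((1-\beta)X,\beta Z)$.

**Step 1: blocks that repel.** For a unit vector $b$ and an integer $N$, take the states $(v,\frac kNb)$ for $k=0,\dots,N$, followed by $(w,\frac kNZb)$ for $k=N,\dots,0$. This block contributes $K(b^\top\omega)\,b$ to $h^\omega$, where $K$ is a continuous scalar function that does not depend on $b$. Summing over the first ramp, the change of level, and the second ramp gives

$$
K'(0)=\beta\frac{N-1}{2N}+\big[(1-\beta)X-1+\beta Z^2\big]-\beta Z^2\frac{N+1}{2N}.
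$$

By Equation 8, this is positive for large $N$. Fix such an $N$. Since $Y_\beta$ is bounded, we also have $K(s)=-C_0s+O(1)$ with $C_0>0$.

Use four such blocks, with $b=(\pm1,0)$ and $b=(0,\pm1)$. Their total contribution $h_1(\omega)$ has coordinates $K(\omega_i)-K(-\omega_i)$. Hence there are radii $0<R_1<R_2$ such that $\omega^\top h_1(\omega)>0$ when $\|\omega\|=R_1$, and $\omega^\top h_1(\omega)<0$ when $\|\omega\|=R_2$.

**Step 2: blocks that rotate.** Let $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and choose $\lambda$ with $\lambda R_1>\max_{\|\omega\|\le R_2}\|h_1(\omega)\|$. The field $h_1(\omega)+\lambda J\omega$ has three properties:

- its inner product with $\omega$ is positive when $\|\omega\|=R_1$;
- its inner product with $\omega$ is negative when $\|\omega\|=R_2$;
- it has no zero with $R_1\le\|\omega\|\le R_2$.

All three persist under uniformly small perturbations.

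To approximate $\lambda J\omega$, put $p_k=(\cos\frac{2\pi k}m-1,\ \sin\frac{2\pi k}m)$, and take the block of states $(v,\epsilon p_k)$ for $k=0,\dots,m$. As $\epsilon\to0$, its contribution to $h^\omega$ is

$$
\beta\epsilon^2A_m\omega+o(\epsilon^2),\qquad A_m:=\sum_{k<m}p_k(p_{k+1}-p_k)^\top,
$$

uniformly on $\|\omega\|\le R_2$. As $m\to\infty$, $A_m$ tends to $\oint p\,dp^\top=\pi J$. Use $N_1$ copies of this block, with $\epsilon^2=\lambda/(\pi\beta N_1)$. Choosing first $m$ and then $N_1$ large, we obtain an $h^\omega$ with the three properties.

The number of states built so far is now fixed. By uniform continuity, we can choose $\gamma<1$ and $\tau>0$ so that the three properties hold whenever $|\theta^v-f(v)|\le\tau$ and $|\theta^w-f(w)|\le\tau$. We take $\tau$ small enough that these intervals lie inside $f(\mathcal D)$. Let $\Omega$ be the product of the closed annulus with the two intervals.

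**Step 3: blocks that anchor.** Add a block of $N_2$ states labeled $(v,0)$ and a block of $N_2$ states labeled $(w,0)$. This leaves $h^\omega$ unchanged. With $y=f^{-1}(\theta^v)$, each transition inside the first block adds

$$
f\big(y+\beta(1-\gamma)(v-y)\big)-f(y)
$$

to $h^v$, and this has the sign of $v-y$. The remaining terms of $h^v$ are bounded on $\Omega$, uniformly in $N_2$. The same holds for $h^w$. For large $N_2$, the field $h$ therefore points strictly inward on the faces $\theta^v=f(v)\pm\tau$ and $\theta^w=f(w)\pm\tau$. The resulting problem satisfies Assumptions 1 and 2.

**Step 4: the iterates.** Write $\Omega=\{\chi_1,\dots,\chi_6\le0\}$, where the $\chi_i$ are

$$
R_1^2-\|\omega\|^2,\qquad\|\omega\|^2-R_2^2,\qquad\pm(\theta^v-f(v))-\tau,\qquad\pm(\theta^w-f(w))-\tau .
$$

We have shown that $h\ne0$ on $\Omega$, and that $\nabla\chi_i^\top h<0$ on $\Omega\cap\{\chi_i=0\}$. Let $\theta_0$ lie in the interior of $\Omega$. By compactness, there is $\sigma>0$ such that, for each $i$, we have $\chi_i(\theta_0)<-\sigma$ and $\nabla\chi_i^\top h\le-\sigma$ on $\Omega\cap\{\chi_i\ge-\sigma\}$.

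Let $l$ be the length of the cycle. If $\theta_{kl}\in\Omega$, uniform continuity of the updates near $\Omega$ gives

$$
\theta_{(k+1)l}=\theta_{kl}+\eta_{kl}\big(h(\theta_{kl})+\rho_k\big)+O(\eta_{kl}-\eta_{(k+1)l}), \tag{9}
$$

where $\|\rho_k\|$ has a bound, uniform in $k$, that tends to zero with $\eta_0$.

Take $\eta_0$ small. Any round that starts in $\Omega$ increases $\chi_i$ by at most $C\eta_0$. A round that starts in $\Omega\cap\{\chi_i\ge-\sigma\}$ increases it by at most $C(\eta_{kl}-\eta_{(k+1)l})$, and these amounts sum to at most $C\eta_0$. By induction, $\chi_i(\theta_{kl})\le-\sigma+2C\eta_0<0$ for all $i$ and $k$.

Decrease $\eta_0$ further so that $\|\rho_k\|\le\frac12\min_\Omega\|h\|$. Suppose $\theta_t$ had a limit $\theta_*$, which would lie in $\Omega$. Take the inner product of Equation 9 with $h(\theta_*)\ne0$ and sum over $k$. Monotonicity gives $\sum_k\eta_{kl}=\infty$, so $h(\theta_*)^\top\theta_{kl}\to\infty$. This is a contradiction. ∎

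### Proof of Lemma 2

Consider the compact convex set

$$
\mathcal K:=\Big\{(m_1,m_2):\ m_1,m_2\ge0,\ \ 2m_1+\frac{m_2^2}{\beta\bar\gamma}\le2-\beta\Big\}.
$$

It lies in $[0,1]^2$, and it is closed under moving either coordinate toward zero.

**Part 1: derivatives.** Let $z,z'$ be interior points of $f(\mathcal D)$. Put $v=g(z)$, $y=g(z')$, $w=r+\gamma y$, and $u=(1-\beta)v+\beta w$. All four are interior points of $\mathcal D$, and

$$
\partial_zY_\beta=(1-\beta)\frac{\psi(v)}{\psi(u)},\qquad\partial_{z'}Y_\beta=\beta\gamma\frac{\psi(y)}{\psi(u)} .
$$

The point $w$ is a convex combination of $y$ and $r/(1-\gamma)$, with weight $\gamma$ on $y$. Since $\psi^{2-\beta}$ is positive and concave by Proposition 1, we have $\psi(w)^{2-\beta}\ge\gamma\psi(y)^{2-\beta}$. Equivalently, $\gamma^2\psi(y)^2\le\bar\gamma\psi(w)^2$. Equation 2 now shows that $(\partial_zY_\beta,\partial_{z'}Y_\beta)\in\mathcal K$.

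**Part 2: differences.** If $z,z',\bar z,\bar z'$ are all interior, integration along the segment between the two pairs gives

$$
Y_\beta(z,r,z')-Y_\beta(\bar z,r,\bar z')=m_1e+m_2e'\qquad\text{for some }(m_1,m_2)\in\mathcal K .
$$

This extends to all of $f(\mathcal D)$ by continuity and compactness of $\mathcal K$. It then extends to all real arguments, because clipping multiplies each of $e$ and $e'$ by a number in $[0,1]$.

Thus $\Delta=(m_1-1)e+m_2e'$, which gives $|\Delta|\le|e|+|e'|$. Finally,

$$
2e\Delta\le\Big(2m_1-2+\frac{m_2^2}{\beta\bar\gamma}\Big)e^2+\beta\bar\gamma e'^2\le\beta(\bar\gamma e'^2-e^2). \qquad∎
$$

## B Proofs of Theorems 2 and 3

Both proofs rest on an inequality that holds for each individual transition. It replaces the biased mapped error by a multiple of an ordinary TD error.

**Lemma 3.** *Let $f$ be fully admissible, $\beta\in(0,1]$, and $v,v',r/(1-\gamma)\in\mathcal D$. Put $G=f'(v)(r+\gamma v'-v)$. If $v$ is an endpoint, assume either that the one-sided derivative is finite, or that $r+\gamma v'=v$, in which case $G:=0$. For real $z,z'$, put $e=z-f(v)$, $e'=z'-f(v')$, and $\xi=\xi_\beta(z,r,z')$. Then*

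$$
2e\xi+\tfrac12\xi^2\le\beta(\gamma e'^2-e^2)+2\beta eG+2\beta^2G^2. \tag{10}
$$

*Proof.* We first show that $\Gamma(y,v):=(f(y)-f(v))^2$ is jointly convex. The argument is a scalar version of the one used for transport distances with concave mobility (Dolbeault et al., 2009). For any $C^1$ path $\zeta$ from $v$ to $y$ in $(c_1,c_2)$, Cauchy–Schwarz gives

$$
\Gamma(y,v)\le\int_0^1\frac{\dot\zeta(s)^2}{\psi(\zeta(s))^2}\,ds,
$$

with equality when $f\circ\zeta$ is affine. The function $(a,b)\mapsto a^2/b$ is convex and nonincreasing in $b>0$, and $\psi^2$ is concave. So the integrand is jointly convex in $(\zeta,\dot\zeta)$. Taking convex combinations of optimal paths proves convexity of $\Gamma$ in the interior. Continuity extends it to $\mathcal D^2$.

Now let $w=r/(1-\gamma)$, and put

$$
\hat U=(1-\beta)g(z)+\beta\gamma g(z')+\beta(1-\gamma)w,\qquad
\hat v=(1-\beta)v+\beta\gamma v'+\beta(1-\gamma)w .
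$$

We have $\Gamma(w,w)=0$, and clipping does not increase distances to points of $f(\mathcal D)$. Joint convexity thus gives

$$
\Gamma(\hat U,\hat v)\le(1-\beta)e^2+\beta\gamma e'^2 .
$$

On the other hand, $f(\hat U)-f(v)=e+\xi$ and $\hat v-v=\beta(r+\gamma v'-v)$. The tangent inequality for the convex function $\Gamma(\hat U,\cdot)$ at $v$ gives

$$
\Gamma(\hat U,\hat v)\ge(e+\xi)^2-2\beta(e+\xi)G .
$$

Combine the two bounds and use $2\beta\xi G\le\frac12\xi^2+2\beta^2G^2$. ∎

If $Q_\pi(x)$ is an endpoint of $\mathcal D$, then $r_t+\gamma Q_\pi(x_{t+1})=Q_\pi(x)$ almost surely given $x_t=x$. This is because the left side lies in $\mathcal D$ and has mean $Q_\pi(x)$. Lemma 3 therefore always applies with $v=Q_\pi(x_t)$ and $v'=Q_\pi(x_{t+1})$.

### Proof of Theorem 2

**Part 1: the limit.** By concavity of $\psi^2$ and condition 3, $f'$ extends continuously to $\mathcal D$. For $\theta\in\Theta$, let $Q_\theta=g(\widetilde Q_\theta)$ and define

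$$
\bar G_\theta(x):=f'(Q_\theta(x))\,\mathbb E\big[r_t+\gamma Q_\theta(x_{t+1})-Q_\theta(x)\mid x_t=x\big],\qquad
h_0(\theta):=\sum_x\mu(x)\bar G_\theta(x)\phi(x).
$$

The set $\Theta$ is a nonempty compact polytope, and $h_0$ is continuous on it. By Brouwer's theorem, the map that sends $\theta$ to the projection of $\theta+h_0(\theta)$ onto $\Theta$ has a fixed point $\theta_\infty$. It satisfies the variational inequality (compare Bertsekas, 2011)

$$
(\theta-\theta_\infty)^\top h_0(\theta_\infty)\le0\qquad\text{for all }\theta\in\Theta. \tag{11}
$$

The normal cone of a polytope is generated by its active constraints. Hence $h_0(\theta_\infty)=\sum_x\mu(x)\nu(x)\phi(x)$ for some $\nu$ such that $\nu(x)>0$ only if $Q_{\theta_\infty}(x)=c_2$, and $\nu(x)<0$ only if $Q_{\theta_\infty}(x)=c_1$.

**Part 2: convergence.** Put $u_t=\theta_t-\theta_\infty$, $e_t=u_t^\top\phi(x_t)$, and $e_t'=u_t^\top\phi(x_{t+1})$. Since $e_t+\xi_t=f(\hat U_t)-\widetilde Q_{\theta_\infty}(x_t)$, the sign conditions give $\nu(x_t)(e_t+\xi_t)\le0$. Therefore

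$$
2\alpha_te_t\nu(x_t)\le-2\alpha_t\xi_t\nu(x_t)\le\tfrac18\eta_t\xi_t^2+8\alpha_t\beta_t\nu(x_t)^2 .
$$

Apply Lemma 3 with $v=Q_{\theta_\infty}(x_t)$ and $v'=Q_{\theta_\infty}(x_{t+1})$, and denote the resulting bounded variable by $G_t$. Since $\|u_{t+1}\|^2\le\|u_t\|^2+2\eta_te_t\xi_t+\frac14\eta_t\xi_t^2$, we obtain

$$
\|u_{t+1}\|^2\le\|u_t\|^2+\alpha_t\big[\gamma e_t'^2-e_t^2+2e_t(G_t-\nu(x_t))\big]+C\alpha_t\beta_t-\tfrac18\eta_t\xi_t^2 .
$$

Here $\frac18\eta_t\xi_t^2\ge\frac12\|u_{t+1}-u_t\|^2$. The conditional expectation of the bracket defines a quadratic $q(u_t,x_t)$. By the choice of $\nu$, we have $\bar q(u)=-(1-\gamma)\|\widetilde Q_u\|_\mu^2$. Also $\sum\alpha_t^2\le\sum\alpha_t\beta_t<\infty$. Lemma 1 gives $\theta_t\to\theta_\infty$.

If $f(Q_\pi)=\widetilde Q_\theta$, run the same argument with $\theta_\infty=\theta$ and $\nu=0$. Then $\mathbb E_tG_t=0$, and $G_t$ is bounded because there are finitely many state-action pairs. Condition 3 is not used.

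**Part 3: approximation.** Let $E=f(Q_\pi)-\widetilde Q_{\theta_\infty}$. Apply Lemma 3 with $v,v'$ as in Part 2, $z=f(Q_\pi(x_t))$, and $z'=f(Q_\pi(x_{t+1}))$. Drop the term $\frac12\xi^2$, take stationary expectations, divide by $\beta$, and let $\beta\to0$. The ratio $\xi/\beta$ converges boundedly to a variable with conditional mean zero. This yields the first inequality below, and Equation 11 yields the second:

$$
(1-\gamma)\|E\|_\mu^2\le2\langle E,\bar G_{\theta_\infty}\rangle_\mu\le2\langle f(Q_\pi)-\widetilde Q_\theta,\bar G_{\theta_\infty}\rangle_\mu\qquad(\theta\in\Theta).
$$

The Bellman equation gives $\bar G_{\theta_\infty}=f'(Q_{\theta_\infty})\cdot(\gamma P-I)(Q_{\theta_\infty}-Q_\pi)$. Since $P$ is nonexpansive in $L^2(\mu)$, we get $\|\bar G_{\theta_\infty}\|_\mu\le2(\delta_2/\delta_1)\|E\|_\mu$. Cauchy–Schwarz completes the proof. ∎

### Proof of Theorem 3

Apply Lemma 3 with $z=\widetilde Q_t(x_t)$, $z'=\widetilde Q_t(x_{t+1})$, $v=Q_\pi(x_t)$, and $v'=Q_\pi(x_{t+1})$. Denote the resulting quantities by $e_t$, $e_t'$, and $G_t$. Then $\mathbb E_tG_t=0$.

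**Part 1: the noise.** We claim that $\mathbb E_tG_t^2\le F^2$. At an endpoint, $G_t=0$. Otherwise put $a=v-c_1$ and $b=c_2-v$. A random variable in $\mathcal D$ with mean $v$ has variance at most $ab$.

Since $\psi^2$ is positive and concave, $f'(y)\ge f'(v)\sqrt{a/(a+b)}$ for $y>v$, and $f'(y)\ge f'(v)\sqrt{b/(a+b)}$ for $y<v$. Integrating over $\mathcal D$,

$$
F\ge f'(v)\,\frac{b\sqrt a+a\sqrt b}{\sqrt{a+b}}\ge f'(v)\sqrt{ab}.
$$

This proves the claim.

**Part 2: summation along the trajectory.** We telescope over consecutive transitions, in the spirit of Schapire & Warmuth (1996). Put $W_t=\|\theta_t-\theta\|^2$ and $\iota_t=\widetilde Q_\theta(x_t)-f(Q_\pi(x_t))$. Since $\eta_t=1/4$,

$$
4(W_{t+1}-W_t)\le2(e_t-\iota_t)\xi_t+\tfrac14\xi_t^2 .
$$

Equation 10 and the bound $-2\iota_t\xi_t\le8\iota_t^2+\frac18\xi_t^2$ give

$$
4(W_{t+1}-W_t)\le\beta(\gamma e_t'^2-e_t^2)+2\beta e_tG_t+2\beta^2G_t^2+8\iota_t^2-\tfrac18\xi_t^2. \tag{12}
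$$

The errors $e_t'$ and $e_{t+1}$ are evaluated at the same pair $x_{t+1}$, before and after one update. Thus $|e_t'-e_{t+1}|\le|\xi_t|/4$, and Young's inequality gives

$$
\gamma e_t'^2\le\frac{1+\gamma}2e_{t+1}^2+\frac{\gamma(1+\gamma)}{1-\gamma}\cdot\frac{\xi_t^2}{16}\le\frac{1+\gamma}2e_{t+1}^2+\frac{\xi_t^2}{8(1-\gamma)} .
$$

Since $\beta\le1-\gamma$, the last term, multiplied by $\beta$, is absorbed by $-\frac18\xi_t^2$ in Equation 12. Summing over $t<T$,

$$
\frac{\beta(1-\gamma)}2\sum_{t<T}e_t^2\le4W_0-4W_T+\beta e_T^2+\sum_{t<T}\big(2\beta e_tG_t+2\beta^2G_t^2+8\iota_t^2\big).
$$

Use $\beta e_T^2\le2W_T+2\iota_T^2$ and take expectations. The terms $e_tG_t$ have mean zero, so Part 1 gives

$$
\frac{\beta(1-\gamma)}2\sum_{t<T}\mathbb Ee_t^2\le4W_0+8T\varepsilon^2+2\beta^2TF^2 .
$$

Clipping ensures that $|f(Q_t(x_t))-f(Q_\pi(x_t))|\le|e_t|$, and Equation 5 follows. ∎

## C Proof of Proposition 1

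With $X=\psi(v)/\psi(u)$ and $Z=\psi(w)/\psi(u)$, Equation 2 reads $2(1-\beta)X+\beta Z^2\le2-\beta$.

### Part 1

Fix $q\in(1,2-\beta)$. Admissibility implies

$$
(1-\beta)X^q+\beta Z^q\le H(Z):=(1-\beta)\Big(1+\frac{\beta(1-Z^2)}{2(1-\beta)}\Big)^q+\beta Z^q .
$$

We have $H(1)=1$, $H'(1)=0$, and $H''(1)=q\beta\big(\frac{q-1}{1-\beta}-1\big)<0$. Hence $H\le1$ near $Z=1$.

Suppose $\psi^q$ is not concave. Then, on some compact subinterval of $(c_1,c_2)$, the difference between $\psi^q$ and its chord has a negative minimum. Let $u$ be the leftmost minimizer, and put $v=u-\beta s$ and $w=u+(1-\beta)s$. For all small $s>0$, the choice of $u$ gives $(1-\beta)X^q+\beta Z^q>1$. But $Z\to1$ as $s\to0$, which contradicts $H\le1$. So $\psi^q$ is concave, and letting $q\uparrow2-\beta$ proves the claim.

### Part 2

If $\psi^2$ is concave, then $(1-\beta)X^2+\beta Z^2\le1$. Together with $2X\le1+X^2$, this gives Equation 2. Conversely, suppose $f$ is $\beta$-admissible along a sequence $\beta\to0$. By Part 1, $\psi^2$ is a pointwise limit of concave functions, and so it is concave.

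### Part 3

For $p>1$, the function $\psi^{2-\beta}$ is strictly convex, so $f$ is not $\beta$-admissible. For $\frac12\le p\le1$, $f$ is fully admissible. Also $p^*(\beta)<\frac12$, because $(1-\beta/2)^2>1-\beta$. It remains to treat $0<p<\frac12$.

Put $y=w/u$, which ranges over $(0,1/\beta)$, and $A(y)=v/u=(1-\beta y)/(1-\beta)$. The left side of Equation 2 is

$$
S(y)=2(1-\beta)A(y)^{1-p}+\beta y^{2-2p}.
$$

We have $S(1)=2-\beta$ and $S(0^+)=2(1-\beta)^p$. The inequality $S(0^+)\le2-\beta$ is equivalent to $p\ge p^*(\beta)$. This proves necessity.

Now let $p\ge p^*(\beta)$. Midpoint convexity of $s\log s$ between $1-\beta$ and $1$ gives

$$
(2-\beta)\log(1-\beta/2)\le(1-\beta)\log(1-\beta).
$$

Hence $p\ge p^*(\beta)\ge(1-\beta)/(2-\beta)$.

The derivative $S'(y)=2(1-p)\beta\,\big(y^{1-2p}-A(y)^{-p}\big)$ has the sign of

$$
\Lambda(y)=(1-2p)\log y+p\log A(y).
$$

This function is concave, with $\Lambda(1)=0$ and $\Lambda'(1)=1-p(2-\beta)/(1-\beta)\le0$. Therefore $\Lambda\le0$ to the right of $1$, and the set $\{y\le1:\Lambda(y)\ge0\}$ is an interval ending at $1$. So $S$ first decreases, then possibly increases up to $y=1$, and decreases thereafter. Its supremum is $\max\{S(0^+),S(1)\}=2-\beta$, which proves sufficiency. ∎
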